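# Nearly minimax anytime policies for adversarial bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $K$-armed bandit problem with rewards in $[0,1]$, an adaptive adversary and an unknown horizon. For every $K$, we give an explicit policy whose pseudo-regret is at most $\frac76\sqrt{nK}+O(K\log(2+n/K))$ at all times $n$. The best leading constants we know of in the literature are $2$ without the horizon and $\sqrt2$ with it. A second tuning brings the constant below $1.088$ when $K$ is large. We also prove that, for large $K$, the constant of every horizon-free policy is bounded away from $1$, a value that can be attained when the horizon is known. With many arms, ignoring the horizon therefore has a price, and our policy is within 9% of the best possible.

## 1 Introduction

An agent plays a repeated game with $K\ge2$ arms. In round $t$ it selects a distribution $p_t$ on $\{1,\dots,K\}$ and draws an arm $I_t$ from it. Without seeing this draw, the environment fixes rewards $g_t\in[0,1]^K$, which may depend on $I_1,\dots,I_{t-1}$ and on private randomness. The agent collects $g_{I_t,t}$ and observes nothing else. As in Audibert and Bubeck (2009), performance is measured by
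$$R_n=\max_{1\le i\le K}\mathbb E\sum_{t=1}^n(g_{i,t}-g_{I_t,t}).$$
We call this quantity the regret; it is also known as the pseudo-regret. For a given policy, $\bar R_n$ denotes its supremum over all environments. A policy is *anytime* if it does not depend on $n$. Constants in $O(\cdot)$ are absolute, and those in $O_K(\cdot)$ may depend on $K$.

Auer et al. (2002) proved a lower bound of $\frac1{20}\sqrt{nK}$ for $n\ge K$. Audibert and Bubeck (2009, Theorem 4) matched this order with the Implicitly Normalized Forecaster (INF). Their theorem gives $100\sqrt{nK}$, and they report $15\sqrt{nK}$ for another tuning. Both tunings require $n$, and the doubling trick removes this requirement at the cost of a further constant factor. Audibert, Bubeck and Lugosi (2014) obtained $2\sqrt{2nK}$ by viewing INF as mirror descent. The sharpest published bounds we know of are the following.

**Theorem 1 (earlier work)** *When $n$ is known, regret at most $\sqrt{2nK}$ can be guaranteed on every reward sequence (Lattimore and Szepesvári, 2019), and an efficient policy guarantees $\sqrt{2nK}+48K$ (Zimmert and Lattimore, 2019). The anytime policy Tsallis-INF satisfies $\bar R_n\le2\sqrt{nK}+O(K\log n)$ for $n\ge 2$ (Zimmert and Seldin, 2021).*

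The cost of an unknown horizon is better understood under full information. With two experts it raises the leading constant (Luo and Schapire, 2014), and Harvey et al. (2020) found the exact value. With many experts it vanishes to leading order, by a recent result of Cai et al. reported in Calder and Drenska (2026).

**Outline and contributions.** Section 2 extends INF by normalizing a sum of products over sets of arms, in place of a sum over single arms. This gives an anytime policy with leading constant $7/6$ for every $K$, and another with leading constant $a_\star+O(K^{-1/5})$, where
$$a_\star=(2e^{-1/2}-e^{-1})^{-1/2}=1.0877\ldots$$
Section 3 shows that, in contrast with full information, the cost of an unknown horizon persists as $K$ grows. If $A_K$ is the infimum of $\limsup_n\bar R_n/\sqrt{nK}$ over anytime policies, the two sections give
$$A_K\le\tfrac76\ \text{ for all }K,\qquad 1<\liminf_{K\to\infty}A_K\le\limsup_{K\to\infty}A_K\le a_\star .$$
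We do not determine the exact many-armed constant.

## 2 The upper bound: $\frac76\sqrt{nK}$ regret at all times

Fix coefficients
$$c_1>0,\qquad c_2,\dots,c_K\ge0.\tag{1}$$
For $u\in[0,\infty)^K$ put
$$b_j(u)=j!\sum_{|S|=j}\ \prod_{i\in S}u_i,\qquad F(u)=\sum_{j=1}^Kc_jb_j(u),$$
where $S$ ranges over sets of arms. Thus $b_j=0$ for $j>K$.

**Lemma 2** *For each $x\in\mathbb R^K$ there is a unique $C(x)>\max_ix_i$ such that $u_i=1/(C(x)-x_i)$ satisfies $F(u)=1$. The function $C$ is smooth and convex, and*
$$\max_ix_i+c_1\le C(x)\le\max_ix_i+C(0),\qquad \partial_iC(x)=\frac{u_i^2\,\partial_iF(u)}{\sum_lu_l^2\,\partial_lF(u)}>0.\tag{2}$$

**Proof:** See Appendix A. ∎

For $\gamma>0$ let $C_\gamma(x)=\gamma C(x/\gamma)$. This is the normalization associated with the coefficients $c_j\gamma^j$. The policy is given in Figure 1.

> **PINF (Product INF)**
>
> Parameters: coefficients satisfying (1), and scales $\gamma_t=\sqrt{t+10^5K}$.
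>
> Start from $\tilde G_0=0\in\mathbb R^K$. In round $t=1,2,\dots$:
>
> 1. Compute $p_t=\nabla C_{\gamma_t}(\tilde G_{t-1})$ and $u_{i,t}=1/(C_{\gamma_t}(\tilde G_{t-1})-\tilde G_{i,t-1})$.
> 2. Set the baselines $a_{i,t}=\min\{1,\ \frac12+u_{i,t}/(8p_{i,t})\}$.
> 3. Play $I_t\sim p_t$.
> 4. Set $\tilde g_{i,t}=a_{i,t}+\mathbb 1_{I_t=i}\,(g_{i,t}-a_{i,t})/p_{i,t}$ and $\tilde G_t=\tilde G_{t-1}+\tilde g_t$.

*Figure 1: The anytime policy.*

Write $(k)_j=k(k-1)\cdots(k-j+1)$. The next theorem is the main result of the paper.

**Theorem 3** *Let $K\ge2$, and let $c_1,\dots,c_K$ solve the triangular system*
$$\sum_{j=1}^kc_j\frac{(k)_j}{z_k^j}=1,\qquad z_k=\frac78\sqrt K\Big(1-\sqrt{1-\frac{48k}{49K}}\Big),\qquad k=1,\dots,K.\tag{3}$$
*These coefficients satisfy (1), and for all $n\ge1$ PINF satisfies*
$$\bar R_n\le\frac76\sqrt{nK}+O\big(K\log(2+n/K)\big).$$

**Proof:** The argument has three parts. First, a second-order expansion of $C$ bounds the leading constant by the maximum of a function on the surface $\{F=1\}$. Second, this function is a ratio of symmetric polynomials that are affine in each variable. It is therefore maximized at one of the $K$ points $(1/z_k,\dots,1/z_k,0,\dots,0)$, where it is controlled by $z_k$ and $z_{k-1}$ alone. Third, any power series in $k$ with nonnegative coefficients, no constant term and a positive linear term can be prescribed as $z_k$ without violating (1). The full proof is in Appendix B. ∎

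With many arms, other coefficients do better.

**Theorem 4** *Let $\alpha=2a_\star\sqrt K$ and $B_j=\alpha^j\prod_{i=0}^{j-1}(1-\sqrt{i/K})$. With $c_1=1/\alpha$ and $c_j=1/(K^3B_j)$ for $j\ge2$, PINF satisfies, for all $n\ge1$,*
$$\bar R_n\le\big(a_\star+O(K^{-1/5})\big)\sqrt{nK}+O\big(K\log(2+n/K)\big).$$

**Proof:** We use the same reduction to $K$ points and locate the dominant terms of $F$ at each of them. See Appendix C. ∎

The constants in the lower-order terms are large and have not been optimized. The improvement over Theorem 1 concerns the regime where $n/K$ is large.

**Remark 1** A known horizon provides a benchmark. Take $\gamma_t\equiv1$, $c_1=\frac12\sqrt{n/K}$ and $c_j=0$ for $j\ge2$. Then $C(0)=Kc_1$ and $\sum_iu_{i,t}=1/c_1$. For $n\ge4\cdot10^4K$, summing Lemma 6 below over the rounds gives
$$\bar R_n\le Kc_1+\frac n{4c_1}+O(n/c_1^2)=\sqrt{nK}+O(K).\tag{4}$$

**Remark 2** The usual recursion for elementary symmetric polynomials evaluates $F$ and its gradient in $O(K^2)$ operations. The number $C(x)$ solves a monotone scalar equation on the interval given by (2). Our analysis assumes that this equation is solved exactly.

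**Remark 3** Several ingredients are borrowed. Implicit normalization is due to Audibert and Bubeck (2009), and playing the gradient of a convex potential is the viewpoint of Abernethy, Lee and Tewari (2015). Our baselines are a continuous variant of those of Zimmert and Lattimore (2019). The linear term of $F$ is the barrier of Batson, Spielman and Srivastava (2012), whose link with regret minimization was made by Allen-Zhu, Liao and Orecchia (2015). The reduction to $K$ points adapts an argument of Hoeffding (1956).

## 3 The lower bound

By (4), the constant $1$ can be reached at any single large horizon. With many arms, it cannot be reached at two.

**Theorem 5** *There are absolute constants $\epsilon>0$ and $K_0$ with the following property. For every $K\ge K_0$ and every $n\ge n_0(K)$, no policy satisfies both*
$$\bar R_n\le(1+\epsilon)\sqrt{nK}\qquad\text{and}\qquad\bar R_{4n}\le(1+\epsilon)\sqrt{4nK}.$$

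**Proof:** As in Auer et al. (2002), one hidden arm is slightly better than the others. The environment controls how fast its identity is revealed, in the spirit of repeated games with incomplete information (Aumann and Maschler, 1995). It prepares the observations in advance, and adds small corrections to the rewards that penalize sampling far from the posterior distribution. With horizon $4n$, this yields the constant $1$.

Now suppose the environment stops at time $n$, with a suitable probability, when the hidden arm has become unusually conspicuous. If this happens with total probability $\mu$, the mean square root of the horizon drops by $\mu\sqrt n$. The regret drops by at most about $\frac78\mu\sqrt{nK}$. See Appendix D. ∎

The $\epsilon$ obtained is very small. The construction uses adaptive environments, and we make no such claim for oblivious ones. Table 1 collects the bounds.

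| Result | Needs $n$ | Coefficient of $\sqrt{nK}$ |
|---|---|---|
| Audibert and Bubeck (2009) | yes | $100$, or $15$ with another tuning |
| Lattimore and Szepesvári (2019) | yes | $\sqrt2$ |
| Zimmert and Seldin (2021) | no | $2$ |
| Theorem 3, every $K$ | no | $7/6$ |
| Theorem 4, large $K$ | no | less than $1.088$ |
| Theorem 5, large $K$, any policy | no | at least $1+\epsilon$ |

*Table 1: Leading constants as $n\to\infty$.*

## A Proof of Lemma 2

On $(\max_ix_i,\infty)$, the map $s\mapsto F\big((1/(s-x_i))_i\big)$ has a negative derivative and decreases from $+\infty$ to $0$. This gives existence and uniqueness. The implicit function theorem gives smoothness and the gradient formula.

The lower bound in (2) follows from $c_1u_i\le1$. The upper bound holds because $C$ is increasing in each coordinate and $C(x+s\mathbf 1)=C(x)+s$.

Finally, each function $\prod_{i\in S}(s-x_i)^{-1}$ is log-convex, hence convex, in $(x,s)$. The epigraph of $C$ is a sublevel set of a nonnegative combination of these functions, so it is convex.

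## B Proof of Theorem 3

Lemmas 6 to 8 concern general coefficients. Lemma 9 and the final calculation treat the choice (3).

Let $\Sigma=\{u\in[0,\infty)^K:F(u)=1\}$, which is compact. For $u\in\Sigma$, the numbers $c_{|S|}|S|!\prod_{i\in S}u_i$ form a probability distribution on nonempty sets $S$. Denote its expectation by $\langle\cdot\rangle$, and put
$$r=\sum_iu_i\le\frac1{c_1},\qquad U=\sum_{i\in S}u_i,\qquad V=\sum_{i\in S}u_i^2,\qquad N=\langle U\rangle>0,$$
$$v(u)=\frac{\langle|S|\rangle}N,\qquad h(u)=\frac r2-\frac{\langle U^2+V\rangle}{4N},\qquad\Gamma=\max_\Sigma\,(v+h)-c_1 .$$
Since $V\le U^2\le rU$, we have $0\le h\le r/2$. Let $\theta_i$ be the probability that $i\in S$. If $u$ corresponds to $x$ as in Lemma 2, then $p=\nabla C(x)$ satisfies
$$p_i=\frac{u_i\theta_i}N,\qquad v(u)=\sum_i\frac{p_i}{u_i}=C(x)-p\cdot x.\tag{5}$$

**Lemma 6** *Let $x\in\mathbb R^K$ and $g\in[0,1]^K$, and suppose that $r\le1/100$ at the corresponding $u$. Let $\tilde g^{(j)}$ be the estimate in Figure 1, formed from $u$ and $p=\nabla C(x)$, when arm $j$ is drawn. Then*
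$$\sum_jp_j\big[C(x+\tilde g^{(j)})-C(x)-g_j\big]\le\frac{h(u)}2+O(r^2).$$

**Proof:** We bound the $j$-th bracket by a quantity that does not depend on $g_j$. The bracket is convex in $g_j$, so we may assume $g_j\in\{0,1\}$.

**First step: The baselines.** Put $\kappa_i=u_i/p_i=N/\theta_i$ and $\varepsilon_i=a_i-\frac12=\min\{\frac12,\kappa_i/8\}$. Then
$$\bar\varepsilon:=\sum_ip_i\varepsilon_i\le r/8.$$
Let $\xi_0=g_j-\frac12$, $\xi=\xi_0-\varepsilon_j$ and $X=\xi/(1-\kappa_j\xi)$. We claim that
$$1-\kappa_j\xi\ge\tfrac12,\qquad|X-\xi_0|\le\varepsilon_j,\qquad(1-\kappa_j\xi)^{-1}=1+O(\varepsilon_j).\tag{6}$$
If $\kappa_j\le4$, then $1-\kappa_j\xi=1-\kappa_j\xi_0+\kappa_j^2/8\ge\max\{\frac12,4\xi^2\}$. Hence $X-\xi=\kappa_j\xi^2/(1-\kappa_j\xi)$ lies in $[0,\kappa_j/4]=[0,2\varepsilon_j]$, and (6) follows. If $\kappa_j>4$, then $\varepsilon_j=\frac12$ and $\xi\in\{0,-1\}$. Thus $1-\kappa_j\xi\ge1$ and $X-\xi\in[0,1]$, which again gives (6). In particular $|X|\le1$.

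**Second step: Locating the new normalization.** Try the value $C(x)+\frac12+\sigma$, with $|\sigma|\le2$, as the normalization at $x+\tilde g^{(j)}$. Put
$$d_i=(\sigma-\varepsilon_i)u_i,\qquad W=\prod_{i\in S}(1+d_i)^{-1},$$
so that $\sum_i|d_i|\le1/40$. The new coordinates are $u_i'=u_i/(1+d_i)$ for $i\ne j$, and $u_j'=u_j/(1+d_j-\kappa_j\xi)$. All of them are positive. Write $\langle\cdot\rangle_j$ for expectation given $j\in S$. Since $\kappa_j\theta_j=N$,
$$\frac{F(u')-1}N=\frac{\langle W\rangle-1}N+\frac{X\,\langle W\rangle_j}{1+d_j/(1-\kappa_j\xi)}.\tag{7}$$
The last term has absolute value at most $\frac{20}{19}\cdot\frac{40}{39}<1.1$. At $\sigma=-2$ we have $W\ge1+2U$. At $\sigma=2$ we have $W\le(1+1.5U)^{-1}\le1-1.4U$. So (7) vanishes at some $\sigma\in(-2,2)$. For this $\sigma$, the $j$-th bracket equals $\sigma-\xi_0$.

**Third step: Expansion.** Define
$$Y=\sum_{i\in S}\varepsilon_iu_i,\qquad m_j=u_j+\langle U\rangle_j,\qquad\bar m=\frac{\langle U^2+V\rangle}N .$$
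Both $m_j$ and $\bar m$ are at most $2r$. By (5),
$$\langle Y\rangle=N\bar\varepsilon,\qquad\sum_jp_jm_j=\bar m,\qquad\sum_jp_j\langle Y\rangle_j=\frac{\langle UY\rangle}N\le r\bar\varepsilon.\tag{8}$$
Taylor's formula gives
$$W=1-\sigma U+Y+\tfrac{\sigma^2}2(U^2+V)+O(rY+r^2U).$$
Substituting this into (7) and using (6), we obtain
$$\sigma=X+\bar\varepsilon+\tfrac{\sigma^2}2\bar m-X\sigma m_j+O\big(r^2+r\varepsilon_j+\langle Y\rangle_j\big).$$
In particular $\sigma=\xi_0+O(\varepsilon_j+r)$. Both $\sigma^2$ and $X\sigma$ therefore equal $\frac14+O(\varepsilon_j+r)$, and
$$\sigma-\xi_0\le\varepsilon_j+\bar\varepsilon+\frac{\bar m}8-\frac{m_j}4+O\big(r^2+r\varepsilon_j+\langle Y\rangle_j\big).$$
By (8), the $p$-average of the right side is at most $r/4-\bar m/8+O(r^2)=h/2+O(r^2)$. ∎

**Lemma 7** *If (1) holds and $c_1\ge1/(3\sqrt K)$, then PINF satisfies $\bar R_n\le\Gamma\gamma_n+O(K\log(2+n/K))$ for all $n$.*

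**Proof:** Let $v_t$ and $h_t$ be the values of $v$ and $h$ at $\gamma_tu_t\in\Sigma$. The map $\gamma\mapsto C_\gamma(\tilde G_{t-1})$ is convex, and by (5) its derivative at $\gamma_t$ is $v_t$. Hence
$$C_{\gamma_t}(\tilde G_{t-1})-C_{\gamma_{t-1}}(\tilde G_{t-1})\le(\gamma_t-\gamma_{t-1})v_t .$$
We have $\sum_iu_{i,t}\le3\sqrt K/\gamma_t\le1/100$, so Lemma 6 applies to the coefficients $c_j\gamma_t^j$. Conditionally on the past and on $g_t$,
$$\mathbb E\big[C_{\gamma_t}(\tilde G_t)-C_{\gamma_t}(\tilde G_{t-1})-g_{I_t,t}\big]\le\frac{h_t}{2\gamma_t}+O(K/\gamma_t^2).$$
Note that $1/(2\gamma_t)\le\gamma_t-\gamma_{t-1}$ and $h_t\ge0$. Also $C(0)\le\Gamma+c_1$ by (5). Summing over $t$ gives
$$\mathbb E\,C_{\gamma_n}(\tilde G_n)-\mathbb E\sum_{t=1}^ng_{I_t,t}\le(\Gamma+c_1)\gamma_n+O(K\log(2+n/K)).$$
All terms are integrable, by (2) and $\mathbb E|\tilde g_{i,t}|\le2$. To finish, use $C_{\gamma_n}(\tilde G_n)\ge\tilde G_{i,n}+c_1\gamma_n$ and $\mathbb E\tilde G_{i,n}=\mathbb E\sum_{t\le n}g_{i,t}$. ∎

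**Lemma 8** *Assume (1). Let $z_0=0$, and let $z_1<\dots<z_K$ be the positive numbers with $\sum_jc_j(k)_jz_k^{-j}=1$. The maximum of $v+h$ on $\Sigma$ is attained, for some $k$, at the point with $k$ coordinates equal to $1/z_k$ and the others zero. At each such point,*
$$v=z_k,\qquad h=\frac1{4z_k}\Big(2k-1-\frac{\langle|S|^2\rangle}{\langle|S|\rangle}\Big)\le\frac{k-2}{4z_k}+\frac1{4(z_k-z_{k-1})}.\tag{9}$$

**Proof:** The polynomial $b_j$ is a sum over ordered $j$-tuples of distinct arms. Appending one or two arms to such a tuple shows that, on $\Sigma$,
$$\sum_jc_jb_{j+1}=\langle r-U\rangle,\qquad\sum_jc_jb_{j+2}=\Big\langle(r-U)^2-\sum_iu_i^2+V\Big\rangle .$$
Consequently,
$$N=b_1-\sum_jc_jb_{j+1},\qquad Nv=\sum_jjc_jb_j,\qquad4Nh=b_2-\sum_jc_jb_{j+2}.\tag{10}$$
Thus $N\cdot(v+h-\Gamma-c_1)$ agrees on $\Sigma$ with a symmetric polynomial $Q$ that is affine in each variable. On $\Sigma$ we have $Q\le0$, with equality exactly at the maximizers.

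Choose a maximizer with the fewest nonzero coordinates. Suppose that two of these, say $u_1$ and $u_2$, differ. With the other coordinates fixed, $F$ and $Q$ are affine functions of $(s,\pi)=(u_1+u_2,u_1u_2)$. Our point is interior to the feasible region $\{s\ge0,\ 0\le\pi\le s^2/4\}$. On the line $F=1$, the affine function $Q$ has a local maximum there, so it vanishes on the whole line.

In $F$, the coefficient of $s$ is positive and that of $\pi$ is nonnegative. We may therefore decrease $\pi$ to $0$ along the line without leaving the feasible region. This gives a maximizer with fewer nonzero coordinates, a contradiction.

The equalities in (9) follow from $U=|S|/z_k$ and $V=|S|/z_k^2$. For $k=1$ both sides of the inequality are zero. For $k\ge2$, consider the polynomials
$$P_k(z)=z^k-\sum_jc_j(k)_jz^{k-j}.$$
These are the classical Abel–Gontcharoff polynomials, characterized by $P_0=1$, $P_k'=kP_{k-1}$ and $P_k(z_k)=0$. By (10),
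$$4h=\frac{P_k''(z_k)}{P_k'(z_k)}=\frac{P_{k-1}'(z_k)}{P_{k-1}(z_k)}.$$
The weights $w_j=c_j(k-1)_jz_{k-1}^{-j}$ are nonnegative and sum to one, so
$$P_{k-1}(z)=z^{k-2}(z-z_{k-1})\sum_jw_j\sum_{i=0}^{j-1}(z_{k-1}/z)^i .$$
The double sum is positive and nonincreasing in $z$. Taking logarithmic derivatives at $z_k$ proves (9). ∎

**Lemma 9** *Let $\zeta(x)=\sum_{m\ge1}\zeta_mx^m$ converge on $[0,K]$, with $\zeta_1>0$ and all $\zeta_m\ge0$. Then the solution of $\sum_jc_j(k)_j\zeta(k)^{-j}=1$, $k=1,\dots,K$, satisfies (1), with $c_1=\zeta(1)$.*

**Proof:** The functions $f_j(k)=(k)_j\zeta(k)^{-j}$, $1\le j\le K$, form a triangular basis of the functions on $\{1,\dots,K\}$. With $f_{K+1}=0$, they satisfy
$$kf_j(k)=jf_j(k)+\zeta(k)f_{j+1}(k).\tag{11}$$
Let $\mathcal C_j$ be the closed cone of nonnegative combinations of $f_j,\dots,f_K$. We show by downward induction that multiplication by $k$ preserves $\mathcal C_j$.

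This is clear for $\mathcal C_{K+1}=\{0\}$. If it holds for $\mathcal C_{j+1}$, then multiplication by each power of $k$, and hence by $\zeta(k)$, preserves $\mathcal C_{j+1}$. By (11), $kf_j\in\mathcal C_j$, which completes the induction.

The power series $\zeta(k)/k$ also has nonnegative coefficients. Therefore $1=(\zeta(k)/k)f_1$ belongs to $\mathcal C_1$. The equation for $k=1$ gives $c_1=\zeta(1)$. ∎

**Application to (3).** The series of $1-\sqrt{1-x}$ has nonnegative coefficients, so Lemma 9 gives (1). Put $a=\frac73\sqrt K$. The numbers in (3) satisfy
$$k=az_k-\tfrac43z_k^2,\qquad z_k\le z_K=\tfrac34\sqrt K,\qquad c_1=z_1\ge\frac1a=\frac3{7\sqrt K}.$$
For $d=z_k-z_{k-1}$, it follows that $1/d=a-\frac83z_k+\frac43d\ge\sqrt K/3$. Substituting into (9), we find at each of the $K$ points
$$v+h-c_1\le\frac a2+\frac d3-\frac1{2z_k}-c_1\le\frac a2+\frac1{\sqrt K}\Big(1-\frac23-\frac37\Big)<\frac76\sqrt K .$$
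Thus $\Gamma\le\frac76\sqrt K$. Since $\gamma_n\le\sqrt n+O(\sqrt K)$, Lemma 7 proves the theorem.

## C Proof of Theorem 4

Put $\delta=K^{-1/5}$, $\omega=K^{-1/4}$ and $\rho=e^{-1/2}$, so that $a_\star^2(1-(1-\rho)^2)=1$. By Lemmas 7 and 8, it suffices to prove
$$v+h\le\alpha/2+O(\delta\sqrt K)\tag{12}$$
at each of the $K$ points of Lemma 8. We may assume that $K$ is large. All estimates below are uniform in $k$ and $j$.

Fix $k$, and write $z=z_k$, $r_i=(k-i)/z$ and $r=r_0\le\alpha$. Then $b_j=r_0\cdots r_{j-1}$ for $j\le k$. The weights $w_j=c_jb_j$ sum to one, so $b_j\le K^3B_j$. By the equality in (9), $v+h$ is at most the average of
$$\Gamma_j=z+(r+r_j)/4,\qquad 1\le j\le k,$$
with weights proportional to $jw_j$.

**First step: The case $r\ge\alpha(1-\delta)$.** Since $\Gamma_j\le z+\alpha/2$, we only need $z=O(\delta\sqrt K)$. Let $m=\lceil9\delta^2K\rceil$. If $k<m$, the bound follows from $z=k/r$. Otherwise, the arithmetic–geometric mean inequality gives
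$$r-m/z=r_m\le b_m^{1/m}\le K^{3/m}B_m^{1/m}\le\alpha(1-2\delta+o(\delta)).$$
Hence $z=O(m/(\alpha\delta))=O(\delta\sqrt K)$. From now on assume $r<\alpha(1-\delta)$.

**Second step: The dominant indices.** Call $j\in\{2,\dots,k\}$ *heavy* if $b_j\ge B_j$. A heavy index exceeds $\delta^2K$, since otherwise $B_j\ge\alpha^j(1-\delta)^j>r^j\ge b_j$.

We have $w_1=r/\alpha<1-\delta$, and every other index that is not heavy has $w_j<K^{-3}$. So the heavy indices have total weight at least $\delta/2$. They contribute at least $\delta^3K/2=\delta^{-2}/2$ to $\sum_jjw_j$, while the other indices contribute at most $2$. The $\Gamma_j$ differ from one another by at most $\alpha/4$. It therefore suffices to bound $\Gamma_j$ by the right side of (12) for heavy $j$.

Fix such a $j$ and put
$$s=\sqrt{j/K}>\delta,\qquad A=r/\alpha,\qquad A'=r_j/\alpha .$$

**Third step: $A'\le1-s+\omega$.** Suppose otherwise, and let $m=\lfloor\omega j/2\rfloor$. The sequence $r_i$ decreases by $r/k\le\alpha/j$ at each step. Hence $r_i/\alpha>1-s+\omega/2>0$ for $j\le i\le j+m$. This forces $j+m<k$, and it gives $r_i\ge(1+\omega/2)\,\alpha(1-\sqrt{i/K})$ in that range. As $\omega^2j\ge K^{1/10}$, we obtain
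$$b_{j+m}/B_{j+m}\ge(1+\omega/2)^m>K^3,$$
a contradiction.

**Fourth step: $1-A\le(1-\rho)s+o(\delta)$.** Let $A_0=1-(1-\rho)s$, and for $x\in[0,1]$ let
$$\lambda(x)=(1-x)A_0+x(1-s)=1-s(1-\rho+\rho x).$$
Then $\rho(1-x)\le\lambda(x)\le1$. We first show that
$$\int_0^1\log(1-s\sqrt x)\,dx\ge\int_0^1\log\lambda(x)\,dx.\tag{13}$$
By Fubini's theorem, the left side minus the right side equals
$$\int_0^1\frac{s\,f(y)}{1-sy}\,dy,\qquad f(y)=\min\Big\{1,\frac{1-y}\rho\Big\}-(1-y^2).$$
For $s=1$ this difference is $-\frac32-(\log\rho-1)=0$. The function $f$ is nonnegative before $1/\rho-1$ and nonpositive after it. Passing from $s=1$ to a general $s$ multiplies the integrand by the nonincreasing function $s(1-y)/(1-sy)$. This proves (13).

Now suppose $\Delta=A_0-A>0$. For $0\le i<j$ and $x=i/j$, we have $r_i/\alpha=(1-x)A+xA'$. The third step and the concavity of the logarithm give
$$\log\frac{r_i}\alpha\le\log\lambda(x)+\frac\omega{\rho(1-x)}-(1-x)\Delta .$$
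Since $\log\lambda$ is nonpositive and decreasing, its average over these points is at most $\int_0^{1-1/j}\log\lambda=\int_0^1\log\lambda+O(j^{-1}\log j)$. Therefore
$$\frac1j\log\frac{b_j}{\alpha^j}\le\int_0^1\log\lambda+O(\omega\log K)-\frac\Delta2 .$$
On the other hand, $j$ is heavy, and a left Riemann sum of a decreasing function dominates its integral. So
$$\frac1j\log\frac{b_j}{\alpha^j}\ge\frac1j\log\frac{B_j}{\alpha^j}\ge\int_0^1\log(1-s\sqrt x)\,dx .$$
With (13), this yields $\Delta=O(\omega\log K)=o(\delta)$.

**Fifth step: Conclusion.** Since $z=j/(r-r_j)$,
$$\Gamma_j-\frac\alpha2=\frac K{\alpha(A-A')}\Big[s^2-a_\star^2\big((1-A')^2-(1-A)^2\big)\Big].$$
By the last two steps and the value of $a_\star$, the bracket is at most $o(\delta s)$, and $A-A'\ge\rho s/2$. This proves (12).

## D Proof of Theorem 5

**First step: Constants.** Let $L^*$ be a lognormal variable with mean one whose logarithm has variance $4\log\frac43$. Put $\mu=\mathbb E(L^*-48)_+$. Then
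$$0<\mu\le\frac{\mathbb E(L^*)^2}{192}=\frac{(4/3)^4}{192}<\frac1{60}.$$
Set $\delta=\mu/10$ and $\epsilon=\mu/40$. For $t\in[0,4]$ let $\eta(t)=2/\sqrt{\max\{4-t,\delta\}}$, and let $H=\max\eta$.

Time is cut into $4M$ blocks of length $\ell=K^6$, where $M=\lfloor n/\ell\rfloor$. Write
$$\eta_k=\eta(k/M),\qquad\lambda=H\sqrt{K/M}\,\ell^{-5/6}.$$
We fix $K$ and take $M$ large.

**Second step: The environment.** Each arm has a tape of bits for each block, and the tapes are generated block by block. Before block $k$, the earlier tapes determine a probability vector $q_k$, defined below. The tape of arm $i$ has length $N_{i,k}$ and an associated bias $\beta_{i,k}$, given by
$$N_{i,k}=\lceil\ell q_{i,k}+\ell^{2/3}\rceil,\qquad\beta_{i,k}=\frac{\eta_k}{2\sqrt{MN_{i,k}}}.$$
Given the earlier tapes, the bits of a block are independent. Under $\mathbb P_0$ they are all fair. Under $\mathbb P_i$, those of arm $i$ have mean $\frac12+\beta_{i,k}$ and the others are fair.

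Let $L_{i,k}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $k$ blocks, with $L_{i,0}=1$. Define
$$y_{i,k}=\begin{cases}L_{i,k},&k<M,\\ L_{i,k}\min\{1,48/L_{i,M}\},&k\ge M,\end{cases}\qquad q_{i,k}=\frac{y_{i,k-1}}{\sum_ly_{l,k-1}} .$$

Before the game, draw an arm $J$ uniformly and draw all tapes from $\mathbb P_J$. Then set $\tau=4M$ with probability $\min\{1,48/L_{J,M}\}$, and $\tau=M$ otherwise. For every function $f$ of the first $k-1$ blocks,
$$\mathbb E[f\,\mathbb 1_{J=i,\ \tau\ge k}]=\tfrac1K\,\mathbb E_0[f\,y_{i,k-1}].\tag{14}$$
So $q_k$ is the law of $J$ given those blocks and the event $\tau\ge k$.

Consider round $t\in\{1,\dots,\ell\}$ of block $k$, and drop the index $k$. Let $T_{i,t}$ be the number of earlier draws of arm $i$ in this block, and let $D_{i,t}=T_{i,t}-(t-1)q_i$. Let $X_{i,t}$ be bit number $T_{i,t}+1$ of the tape of arm $i$, or $\frac12$ if $T_{i,t}\ge N_i$. The reward of arm $i$ is
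$$(1-2\lambda\ell)X_{i,t}+\lambda(\ell-D_{i,t}),$$
which lies in $[0,1]$ for large $M$.

Given $J$, $\tau$ and the tapes, the rewards are deterministic functions of past actions. Every policy therefore satisfies
$$\mathcal R:=\mathbb E\sum_{t=1}^{\ell\tau}(g_{J,t}-g_{I_t,t})\le\mathbb E\,\bar R_{\ell\tau}.\tag{15}$$

**Third step: Regret in one block.** Condition on the tapes and the play before block $k$, on $\tau\ge k$, and on $J=i$. The tapes of block $k$ then have their conditional law under $\mathbb P_i$, and unread bits are independent of what the agent has seen. The expected regret against arm $i$ in the block is thus the expectation of
$$(1-2\lambda\ell)\,\beta_i\sum_t\mathbb 1\{T_{i,t}<N_i,\ I_t\ne i\}+\lambda\sum_t(D_{I_t,t}-D_{i,t}).$$
This variable is $O_K(M^{-1/2})$. So are $\lambda\ell$ and the total variation distance between the laws of the block's tapes under $\mathbb P_i$ and $\mathbb P_0$. At a cost of $O_K(1/M)$, we may drop the factor $1-2\lambda\ell$ and take the expectation with fair bits. Averaging over $i\sim q$ then leaves the expectation of
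$$Z=\sum_iq_i\beta_i\sum_t\mathbb 1\{T_{i,t}<N_i,\ I_t\ne i\}+\lambda\sum_tD_t\cdot(D_{t+1}-D_t).$$

We bound $Z$ for every sequence of actions. Since $\|D_{t+1}-D_t\|^2\le2$, its second term is at least $\frac\lambda2\|D_{\ell+1}\|^2-\lambda\ell$. If each arm $i$ is drawn fewer than $N_i$ times, its first term is at least $\sum_iq_i\beta_i(\ell-N_i)$. Otherwise some $D_{i,\ell+1}$ is at least $\ell^{2/3}$, and
$$\frac\lambda2\|D_{\ell+1}\|^2\ge\frac H2\sqrt{K\ell/M}\ge\ell\sum_iq_i\beta_i .$$
In both cases $Z\ge\sum_iq_i\beta_i(\ell-N_i)-\lambda\ell$.

Now use $N_i/\ell\le q_i+2K^{-2}\le3$, the inequality $q/\sqrt{q+x}\ge\sqrt q-\sqrt x$, and $\lambda\ell\le H\sqrt{\ell/M}$. They give
$$Z\ge\sqrt{\ell/M}\,\Big(\frac{\eta_k}2\sum_i\sqrt{q_i}-3H\Big).$$
Put $\Psi(y)=\big(\frac1K\sum_iy_i\big)^{1/2}\,\frac1K\sum_i\sqrt{y_i}$. Summing over blocks and using (14), we get, uniformly over policies,
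$$\frac{\mathcal R}{\sqrt{\ell MK}}\ge\frac1M\sum_{k=1}^{4M}\frac{\eta_k}2\,\mathbb E_0\Psi(y_{k-1})-\frac{12H}{\sqrt K}-O_K(M^{-1/2}).\tag{16}$$

**Fourth step: Passing to the limit.** Under $\mathbb P_0$ and given the past, the increments of $\log L_{i,k}$ are independent across arms and are $O_K(M^{-1/2})$. Their means are $-\eta_k^2/(2M)+O(M^{-2})$ and their variances are $\eta_k^2/M+O(M^{-2})$.

We use the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4): martingales with uniformly vanishing increments, whose predictable covariations converge to a continuous deterministic function, converge in law to the Gaussian martingale with that covariation. As $M\to\infty$, the processes $L_{i,\lfloor Mt\rfloor}$ therefore converge jointly to $K$ independent copies of
$$L(t)=\exp\big(W_{V(t)}-V(t)/2\big),\qquad V(t)=\int_0^t\eta^2,$$
where $W$ is a Brownian motion. For $t\le4-\delta$ we have $V(t)=-4\log(1-t/4)$. So $L(1)$ has the law of $L^*$, and
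$$\mathbb E\sqrt{L(t)}=\sqrt{1-t/4}=1/\eta(t).$$

Let $y(t)=L(t)$ for $t<1$, and $y(t)=L(t)\min\{1,48/L(1)\}$ for $t\ge1$. In (16), apply Fatou's lemma as $M\to\infty$. Then apply the law of large numbers and Fatou's lemma as $K\to\infty$. The iterated lower limit of the right side is at least
$$\mathcal I=\int_0^{4-\delta}\frac{\eta(t)}2\sqrt{\mathbb Ey(t)}\ \mathbb E\sqrt{y(t)}\,dt .$$

For $t<1$ the integrand equals $\frac12$. For $t>1$, independence of increments gives $\mathbb Ey(t)=1-\mu$ and
$$\frac{\mathbb E\sqrt{y(t)}}{\mathbb E\sqrt{L(t)}}=\frac{\mathbb E\sqrt{\min\{L^*,48\}}}{\mathbb E\sqrt{L^*}}\ge1-\frac{\mu/(2\sqrt{48})}{\sqrt3/2}=1-\frac\mu{12}.$$
Therefore
$$\mathcal I\ge\frac12+\frac{3-\delta}2\sqrt{1-\mu}\Big(1-\frac\mu{12}\Big)\ge2-\frac78\mu-\frac34\mu^2-\frac\delta2\ge2-\frac{15}{16}\mu.\tag{17}$$

**Fifth step: Conclusion.** Suppose a policy satisfies both inequalities in the theorem. The sequence $\bar R_n$ is nondecreasing, because an environment can set all later rewards to zero. So (15) gives
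$$\mathcal R\le(1+\epsilon)\sqrt{nK}\,\big(1+\mathbb P(\tau=4M)\big).$$
As $n\to\infty$, we have $n/(\ell M)\to1$, and by (14),
$$\mathbb P(\tau=4M)=\frac1K\sum_i\mathbb E_0\min\{L_{i,M},48\}\to1-\mu .$$
Hence $\mathcal R/\sqrt{\ell MK}\le(1+\epsilon)(2-\mu)+o(1)\le2-\frac{19}{20}\mu+o(1)$. For $K$ larger than an absolute constant and $n\ge n_0(K)$, this contradicts (16) and (17).

## References

- J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. NeurIPS, 2015.
- Z. Allen-Zhu, Z. Liao and L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC, 2015.
- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
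- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.
- J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.
- J. Calder and N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026.
- S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.
- N. Harvey, C. Liaw, E. Perkins and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.
- W. Hoeffding. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1956.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- H. Luo and R. Schapire. Towards minimax online learning with unknown time horizon. ICML, 2014.
- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.
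- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.
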